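# A Short Proof of the Bound for Learning from Multiple Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Crammer, Kearns and Wortman that bounds the loss of a model trained on data pooled from several related sources. We prove it, in full generality and with the same constants, by one symmetric observation and one chain of three inequalities. The observation is that the target loss and the pooled loss bound each other through the same increasing map, so that the bound is this map applied twice. The elementary facts used are those of the original proof, and the saving lies in how they are combined. Changing the map gives a sharper bound for regression. Finally, an example with four models shows that the constants are optimal and that none of the facts used can be dropped.

**Keywords:** error bounds, multiple sources, approximate triangle inequality

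## 1. Introduction

We give a simplified proof of the main theorem of Crammer et al. (2008). For a picture of what the theorem says, imagine a clinic that wants a model of its own diagnoses but holds few records. It can borrow records from other clinics whose practice is similar. Each borrowed collection reduces the sampling error, but may pull the model toward someone else's practice. The theorem puts a price on both effects.

It makes two assumptions: the expected loss satisfies the triangle inequality up to a factor $\alpha$, and empirical losses converge uniformly at a rate $\beta$. It concludes that training on the pooled data gives a target loss of at most
$$\alpha^2 a+(\alpha+\alpha^2)\bar\varepsilon+2\alpha\beta ,$$
where $a$ is the approximation error and $\bar\varepsilon$ is the average disparity between the target and the sources used.

Our proof starts by recognizing this expression as
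$$T\big(T(a)+2\beta\big),\qquad\text{where } T(x)=\alpha(\bar\varepsilon+x).$$
Moving from the target to the pool costs one application of $T$, learning on the pool costs $2\beta$, and moving back costs another application of $T$. The original proof is already short and elementary, so the gain is a modest one. We remove most of its calculation, but we use the same instances of the hypotheses. We also prove that each of those instances is needed.

The closest earlier proof, and the simplest we know for general $\alpha$, is that of Crammer et al. (2008, Theorem 3). The idea of averaging triangle inequalities over the sources is theirs. Comparing target, source and empirical losses along a chain is standard in domain adaptation (Blitzer et al., 2007; Ben-David et al., 2010). Konstantinov and Lampert (2019) and Mansour et al. (2021) use short arguments of this kind based on the *discrepancy*, the largest difference between the source loss and the target loss of a hypothesis. For $\alpha=1$ our proof reduces to that argument, and we claim no improvement on it. For $\alpha>1$, however, disparity does not control discrepancy,[^1] so those bounds do not yield the theorem. Mansour et al. (2009, Theorem 17) use an approximate triangle inequality for the different problem of combining given source hypotheses. Replacing the sum in a triangle inequality by a general monotone function is familiar from the theory of semimetric spaces (Bessenyei and Páles, 2014).

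[^1]: Under squared loss, the constant functions $0$ and $1$ have disparity $1$, while the losses of the constant hypothesis $-t$ on them differ by $2t+1$ for every $t>0$.

Section 2 fixes the notation. Section 3 states and proves the theorem, using no outside result other than the union bound. Section 4 reuses the proof for regression. Section 5 shows that the constants and the ingredients cannot be reduced. The proof of the main theorem does not depend on the last two sections.

## 2. Learning Models

We work in the setting of Crammer et al. (2008). Every model $g$ determines a distribution $P_g$ on observations. A model $h$ incurs a loss $\mathcal L(h,z)$ on an observation $z$, and its expected loss against $g$ is
$$e(g,h)=\mathrm E_{z\sim P_g}[\mathcal L(h,z)].$$
We do not assume that $e$ is symmetric.

There are $K$ source models $f_1,\dots,f_K$, and the target is $f=f_1$. Source $i$ supplies a sample $S_i$ of $n_i\ge1$ observations from $P_{f_i}$, and all observations are independent. The *disparities* $\varepsilon_1\le\dots\le\varepsilon_K$ are numbers satisfying
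$$\max\{e(f,f_i),\,e(f_i,f)\}\le\varepsilon_i .$$

The first $k$ sources form a pool of $n_{1:k}=n_1+\dots+n_k$ observations. Its empirical loss, expected loss and average disparity are
$$\hat e_k(h)=\frac1{n_{1:k}}\sum_{i=1}^k\sum_{z\in S_i}\mathcal L(h,z),\qquad 
e_k(h)=\sum_{i=1}^k\frac{n_i}{n_{1:k}}\,e(f_i,h),\qquad
\bar\varepsilon_k=\sum_{i=1}^k\frac{n_i}{n_{1:k}}\,\varepsilon_i .$$
Thus $e_k(h)=\mathrm E[\hat e_k(h)]$. The learner returns a minimizer $\hat h_k$ of $\hat e_k$ over a hypothesis class $\mathcal H$, which need not contain any of the $f_i$.

## 3. General Bound for the Multiple Source Problem

We begin with the two assumptions of the theorem.

**Definition 1** *Let $\alpha\ge1$. A class of models $\mathcal F$ satisfies the **$\alpha$-triangle inequality** if*
$$e(u,h)\le\alpha\big(e(u,v)+e(v,h)\big)\qquad\text{for all }u,v,h\in\mathcal F .$$

**Definition 2** *A function $\beta$ is a **uniform convergence bound** for $\mathcal H$ and $\mathcal L$ if the following holds for every $n$ and every $\eta\in(0,1)$. Whenever $z_1,\dots,z_n$ are independent and each is drawn from one of the source distributions, with probability at least $1-\eta$,*
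$$\left|\frac1n\sum_{j=1}^n\Big(\mathcal L(h,z_j)-\mathrm E[\mathcal L(h,z_j)]\Big)\right|\le\beta(n,\eta)\qquad\text{for all }h\in\mathcal H .$$

Any bound valid for arbitrary independent observations satisfies Definition 2. We apply the definition only to the $K$ pools, so bounds that depend on the distribution of the pool, such as Rademacher bounds, may also be used.

**Theorem 3** (Crammer et al., 2008) *Suppose that $\mathcal F$ satisfies the $\alpha$-triangle inequality and contains $f_1,\dots,f_K$, and that $\beta$ is a uniform convergence bound for $\mathcal H\subseteq\mathcal F$ and $\mathcal L$. Let $\eta\in(0,1)$. With probability at least $1-K\eta$, simultaneously for all $k\in\{1,\dots,K\}$,*
$$e(f,\hat h_k)\le\alpha^2\inf_{h\in\mathcal H}e(f,h)+(\alpha+\alpha^2)\,\bar\varepsilon_k+2\alpha\,\beta(n_{1:k},\eta).$$

The choice $\eta=\delta/2K$ gives exactly the published inequality, with failure probability at most $\delta/2$ where the published statement allows $\delta$.

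**Proof:** Fix $k$, write $\beta=\beta(n_{1:k},\eta)$, and let $T$ be the increasing map $T(x)=\alpha(\bar\varepsilon_k+x)$. For either ordering $(u,v)$ of the pair $f,f_i$, Definition 1 gives $e(u,h)\le\alpha(\varepsilon_i+e(v,h))$. Averaging over $i\le k$ with weights $n_i/n_{1:k}$ shows that, for every $h\in\mathcal H$,
$$\text{each of } e(f,h) \text{ and } e_k(h) \text{ is at most } T \text{ of the other.}\tag{1}$$
Outside an event of probability at most $\eta$, we have $|\hat e_k-e_k|\le\beta$ throughout $\mathcal H$. Then, for every $h\in\mathcal H$,
$$e(f,\hat h_k)\;\le\;T\big(\hat e_k(\hat h_k)+\beta\big)\;\le\;T\big(\hat e_k(h)+\beta\big)\;\le\;T\big(T(e(f,h))+2\beta\big).\tag{2}$$
The outer steps use (1) and $|\hat e_k-e_k|\le\beta$, and the middle step uses the minimality of $\hat h_k$. The right side equals $\alpha^2e(f,h)+(\alpha+\alpha^2)\bar\varepsilon_k+2\alpha\beta$. Take the infimum over $h$ and a union bound over $k$. ∎

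For comparison, the original proof has three stages. It bounds the target loss by the pooled loss. It then bounds the least empirical loss by the least expected pooled loss. Finally, it carries out a second triangle-inequality calculation inside that minimum. Here the two calculations merge into the single statement (1), and the auxiliary minimization of the pooled loss never arises. The individual sources play no part after (1), and the only other property of $T$ used in (2) is that it is increasing.

## 4. Simple Application to Regression

Since (2) holds for any increasing $T$ that satisfies (1), a better map immediately gives a better bound.

Consider noise-free regression. Models are square-integrable real functions of an input $x\sim P$, model $g$ generates the observation $\langle x,g(x)\rangle$, and $\mathcal L(h,\langle x,y\rangle)=(y-h(x))^2$. The inequality $(s+t)^2\le2(s^2+t^2)$ gives Definition 1 with $\alpha=2$. Writing $a=\inf_{h\in\mathcal H}e(f,h)$, the bound of Theorem 3 becomes $4a+6\bar\varepsilon_k+4\beta(n_{1:k},\eta)$. This is the form used by Crammer et al. (2008, Theorem 12). The standard device of passing to the $L^2$ norm improves it.

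**Theorem 4** *In regression with squared loss, let $\beta$ be a uniform convergence bound for $\mathcal H$ and let $\eta\in(0,1)$. With probability at least $1-K\eta$, simultaneously for all $k$,*
$$\sqrt{e(f,\hat h_k)}\le\sqrt{\bar\varepsilon_k}+\sqrt{\big(\sqrt{\bar\varepsilon_k}+\sqrt a\,\big)^2+2\beta(n_{1:k},\eta)}\;.$$

**Proof:** Fix $k$. Let $I$ be independent of $x$ and equal to $i\le k$ with probability $n_i/n_{1:k}$. In the $L^2$ norm for functions of $(I,x)$,
$$\|f-h\|^2=e(f,h),\qquad\|f_I-h\|^2=e_k(h),\qquad\|f-f_I\|^2\le\bar\varepsilon_k .$$
The triangle inequality for this norm gives (1) with $T(s)=(\sqrt{\bar\varepsilon_k}+\sqrt s)^2$. This map is continuous and increasing on $[0,\infty)$, and all its arguments in (2) are nonnegative. Hence (2) holds with probability at least $1-\eta$. Take the infimum over $h$, then square roots, then a union bound over $k$. ∎

The new map is at most $2(\bar\varepsilon_k+s)$, so Theorem 4 is never weaker than the bound for $\alpha=2$. When $\bar\varepsilon_k=0$ it gives the usual single-source bound $a+2\beta$ in place of $4a+4\beta$.

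## 5. Tightness of the Bound and Its Ingredients

One might hope for a still shorter proof that skips one of the facts behind (2). To examine this, take $K=2$, $\mathcal F=\{f,f_2,g,h\}$ and $\mathcal H=\{g,h\}$, with $e$ symmetric. Suppose that $h$ is the best hypothesis and that the learner returns $\hat h_2=g$. Read from left to right, (2) draws on five instances of the assumptions:

- **(A)** the inequality $e(f,g)\le\alpha(e(f,f_2)+e(f_2,g))$;
- **(B)** the part of Definition 2 that bounds downward deviations of the empirical loss of $g$;
- **(C)** the requirement that $\hat h_2$ minimize $\hat e_2$ exactly;
- **(D)** the part of Definition 2 that bounds upward deviations of the empirical loss of $h$;
- **(E)** the inequality $e(f_2,h)\le\alpha(e(f_2,f)+e(f,h))$.

Since $e$ is symmetric, we identify each triangle inequality with its reversal.

**Theorem 5** *Let $\alpha\ge1$ and $a,\varepsilon,b>0$, and put $M=\alpha^2a+(\alpha+\alpha^2)\varepsilon+2\alpha b$. Consider problems of the form above with a nonnegative loss, approximation error $a$, disparities $\varepsilon_1=\varepsilon_2=\varepsilon$, and $\beta\equiv b$.*

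*(i) For every $M'<M$, some such problem satisfies all the assumptions of Theorem 3 and has $e(f,\hat h_2)>M'$ with positive probability.*

*(ii) For each of (A)–(E), some such problem satisfies all the assumptions except that one and has $e(f,\hat h_2)>M$ with positive probability.*

The proof is in Appendix A. When $\beta$ is constant, letting $\eta\to0$ in Theorem 3 gives $e(f,\hat h_2)\le M$ almost surely. Part (i) therefore shows that none of the three coefficients can be lowered under Definitions 1 and 2. Part (ii) shows that no derivation from these definitions can do without any of (A)–(E).

These statements concern the general framework, in which $\beta$ need only be valid for the source distributions. Stronger assumptions can give better bounds, as Theorem 4 shows.

## Appendix A. Proof of Theorem 5

One construction covers both parts. Put $m=\min\{a,b\}$. Choose $0<\gamma\le m/(2\alpha)$ and slack parameters $t_A,\dots,t_E\in[0,m]$, and define
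$$p=\alpha(\varepsilon+a)+t_E,\qquad q=p+2b+t_B+t_C+t_D-\gamma,\qquad r=\alpha(\varepsilon+q)+t_A .$$

*Expected losses.* Let $e$ be given by the following table.

| $e$ | $f$ | $f_2$ | $h$ | $g$ |
|---|---|---|---|---|
| $f$ | $0$ | $\varepsilon$ | $a$ | $r$ |
| $f_2$ | $\varepsilon$ | $0$ | $p$ | $q$ |
| $h$ | $a$ | $p$ | $0$ | $\varepsilon+q$ |
| $g$ | $r$ | $q$ | $\varepsilon+q$ | $0$ |

We have $\max\{a,\varepsilon\}<p<q<\varepsilon+q\le r$. In particular, the approximation error is $a$, and $\varepsilon_1=\varepsilon_2=\varepsilon$ are valid disparities.

Since $\alpha\ge1$, Definition 1 can fail only for the longest side of a triangle with three distinct vertices. There are four such triangles.

- For $\{f_2,g,h\}$, we have $\varepsilon+q\le\alpha(p+q)$.
- For $\{f,g,h\}$, we have $r\le\alpha(a+\varepsilon+q)$, because $t_A\le a$.
- For $\{f,f_2,g\}$, the condition is (A), which holds exactly when $t_A=0$.
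- For $\{f,f_2,h\}$, the condition is (E), which holds exactly when $t_E=0$.

*Observations.* Put $c=m/(2b)$. Let $\sigma$ equal $1$ with probability $c/(1+c)$ and $-c$ otherwise, so that $\mathrm E[\sigma]=0$. Model $u$ generates the observation $(u,\sigma)$. Set $\mathcal L(v,(u,\sigma))=e(u,v)$, with two exceptions:
$$\mathcal L(g,(f_2,\sigma))=q-(b+t_B)\sigma,\qquad\mathcal L(h,(f_2,\sigma))=p+(b+t_D)\sigma .$$
The expected losses agree with the table. The loss is nonnegative, since $q>b+t_B$ and $c(b+t_D)\le m<p$.

Both $c(b+t_B)$ and $c(b+t_D)$ are at most $m\le b$. Hence, on any observation, the deviation of the loss from its mean lies in $[-b-t_B,\,b]$ for $g$ and in $[-b,\,b+t_D]$ for $h$. The same holds for averages. So $\beta\equiv b$ meets every requirement of Definition 2, except for (B) when $t_B>0$ and (D) when $t_D>0$.

*The learner's choice.* Take $n_1=1$ and $n_2=N$, where $N\gamma>r-a$. With positive probability, all $N$ observations from $f_2$ have $\sigma=1$. On this event,
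$$(N+1)\big(\hat e_2(g)-\hat e_2(h)\big)=(r-a)+N(t_C-\gamma)<Nt_C .$$
If $t_C=0$, then $g$ is the unique empirical minimizer. If $t_C>0$, then $g$ is within $t_C$ of the minimum, and we relax (C) by letting the learner return $g$ on this event. In both cases the target loss on this event is
$$e(f,\hat h_2)=r=M+t_A+\alpha(t_B+t_C+t_D+t_E)-\alpha\gamma .$$

For (i), set all five slack parameters to zero and take $\gamma$ small enough that $M-\alpha\gamma>M'$. For (ii), set the slack parameter of the chosen condition to $2\alpha\gamma\le m$ and the other four to zero. Every other assumption then holds, and $r\ge M+\alpha\gamma>M$. ∎
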